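# A Morphism Criterion to Compare Finite Decentralized Architectures with Prescribed Sensors on Resettable Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ritsuka and Rudie showed that one fusion rule solves every decentralized observation problem solved by another exactly when their decision graphs are related by a morphism. Their comparison ranges over all plants and all sensors, so the absence of a morphism does not settle the comparison for a particular system. We prove a morphism criterion for a prescribed plant and prescribed sensors. The two architectures may differ in their sensors and in their numbers of agents. We assume that the sensors are monoid homomorphisms, such as natural projections or masks, and that the target architecture has finitely many decisions. We also assume that the plant is resettable, meaning that some fixed word joins any two of its strings into a third. When both architectures have finitely many decisions, the worst-case probability of error caused by replacing one with the other is the value of an explicit finite game. Without finiteness of the target the criterion can fail, and without resettability the comparison is undecidable.

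## 1. Introduction

In a decentralized discrete-event system, each agent turns a partial observation of the plant into a local decision, and a fusion rule turns the local decisions into a verdict. Many fusion rules have been proposed [Cie88, RW92, PKK97, YL02, YL04, KT07]. A designer choosing between two of them needs to know whether one can meet every specification that the other can.

Ritsuka and Rudie [RR22, Theorem 4.1] proved that a rule $g$ is at least as permissive as a rule $f$ if and only if the decision graph of $f$ has a morphism to that of $g$. Their argument has two parts:

1. A morphism converts solutions under $f$ into solutions under $g$.
2. If every agent is given events that no other agent observes, then the decision graph of $f$ can be reproduced as an observation problem. Solving that problem under $g$ produces a morphism.

The second part is free to choose the plant and the sensors, while a designer usually is not. With prescribed sensors, no observation problem need reproduce the decision graph. For example, let one agent count occurrences of $a$, a second count occurrences of $b$, and a third count both together. No two strings are then distinguished by exactly one agent, although two tuples of decisions may well differ in exactly one place. The argument also does not compare designs with different sensors.

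Prescribing the sensors can change the answer. The conjunctive and disjunctive rules are incomparable in general [YL02, Proposition 3], but they are equivalent when one agent sees everything that the others see.

Related work on general fusion rules concerns whether a *given* problem is solvable. This is undecidable for unrestricted fusion [Tri04] and for exclusive-or fusion [Yin26]. Cuvelier and Morvan [CM26] classify the analogous question for homomorphisms from automatic structures. We know of no earlier criterion for comparing arbitrary finite rules on prescribed sensors.

This paper gives such a criterion for homomorphic sensors, resettable plants, and target architectures with finitely many decisions. Under these assumptions, an architecture $\mathcal B$ can replace an architecture $\mathcal A$ exactly when it can do so by the following scheme: each agent of $\mathcal B$ recomputes the decisions of those agents of $\mathcal A$ whose observations it can reconstruct *by itself*, and applies a fixed function to them. Partial overlaps between sensors are of no further help, even if the agents of $\mathcal B$ together see the whole string. When $\mathcal A$ is finite too, we determine the exact worst-case error of the replacement. The theorem of [RR22] for finite target rules is a special case.

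Some of the ideas come from other fields. Our error measure is modelled on the comparison of experiments of Blackwell [Bla53] and Le Cam [LeC64]; for teams, see Lehrer, Rosenberg and Shmaya [LRS10]. The proof passes through the number-on-the-forehead model [CFL83] and uses cylinder intersections [BNS92]. Hiding a value in a gadget, and listing a player's messages for all values of the other inputs, are techniques from lifting arguments for one-way protocols [YZ25, YZ26]. Choosing rapidly growing sets and then processing them in reverse order follows Shelah's proof of the Hales–Jewett theorem [She88].

The development is arranged as follows:

- Section 2 states the comparison problem for a prescribed plant and prescribed sensors.
- Section 3 adapts graph morphisms to sensors and shows that they transfer solutions.
- Section 4 proves the converse, determines the error of replacement, and treats control problems.
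- Section 5 shows that neither finiteness of the target nor resettability can be dropped.

## 2. Decentralized Problems with Prescribed Sensors

This section separates what is prescribed, namely the plant and the sensors, from the specification, which varies.

Fix a finite alphabet $\Sigma$, and write $\varepsilon$ for the empty string. A *plant* is a nonempty language $R\subseteq\Sigma^*$. A *sensor* is a monoid homomorphism from $\Sigma^*$ to a free monoid. Natural projections are sensors, and so are masks, which may also give several events the same name.

**Definition 2.1 (Resettable Plant).** A plant $R$ is *resettable* if $RzR\subseteq R$ for some $z\in\Sigma^*$.

The following plants are resettable:

- any plant closed under concatenation, in particular $\Sigma^*$;
- the marked language of a strongly connected deterministic automaton with one marked state;
- the generated language of a deterministic automaton in which some word leads from every state to the initial state.

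Taking $R=\Sigma^*$ amounts to prescribing the sensors only.

**Definition 2.2 (Architecture).** An *architecture* $\mathcal A$ consists of $n\ge1$ sensors $P_1,\dots,P_n$, decision sets $D_1,\dots,D_n$, and a fusion rule $f\colon\mathcal D\to\{0,1\}$, where $\emptyset\ne\mathcal D\subseteq D_1\times\dots\times D_n$. It is *finite* if every $D_i$ is finite.

Throughout, $\mathcal B$ is a second architecture, with sensors $Q_1,\dots,Q_m$, decision sets $E_1,\dots,E_m$, and rule $g\colon\mathcal E\to\{0,1\}$.

**Problem 2.3 (Observation).** Given $K\subseteq L\subseteq R$, find *observers* $f_i\colon P_i(\Sigma^*)\to D_i$ such that, for every $s\in L$, the tuple
$$\langle f_iP_i\rangle s=(f_1P_1(s),\dots,f_nP_n(s))$$
lies in $\mathcal D$, and $f$ takes the value $1$ on it if and only if $s\in K$.

If such observers exist, $(L,K)$ is *solvable under* $\mathcal A$. Arbitrary observers are said to *err* on the strings of $L$ at which the requirement fails.

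**Problem 2.4 (Permissiveness on a Plant).** Determine whether $\mathcal B$ is *at least as permissive as $\mathcal A$ on $R$*, that is, whether every $(L,K)$ with $K\subseteq L\subseteq R$ that is solvable under $\mathcal A$ is solvable under $\mathcal B$. More generally, determine the *deficiency*
$$\delta(\mathcal A,\mathcal B)=\sup_{(L,K),\,\mu}\ \inf_{g_1,\dots,g_m}\ \mu\{s\in L : g_1,\dots,g_m\text{ err on }s\}.$$
Here $(L,K)$ ranges over the problems on $R$ solvable under $\mathcal A$, $\mu$ over the probability distributions on $L$, and $g_1,\dots,g_m$ over the observers for $\mathcal B$.

The answer will depend on the plant and sensors only through the following relation.

**Definition 2.5 (Determination).** A sensor $Q$ *determines* a sensor $P$ if $Q(s)=Q(t)$ implies $P(s)=P(t)$ for all $s,t\in R$. Put
$$I_j=\{i: Q_j\text{ determines }P_i\},\qquad J_i=\{j: i\notin I_j\}.$$

For natural projections and $R=\Sigma^*$, we have $i\in I_j$ exactly when $Q_j$ retains every event that $P_i$ retains.

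Distances between probability distributions are total variation distances. Thus two distributions are *within $\eta$* of each other if the probabilities they assign to each event differ by at most $\eta$.

## 3. An Approach to Transfer Solutions Between Architectures

We first describe a way of turning solutions under $\mathcal A$ into solutions under $\mathcal B$. It needs no assumption on the plant or the decision sets.

The *decision graph* of $f$, introduced in [RR22], is the complete graph on $\mathcal D$. A node $d$ has colour $f(d)$, and the edge between $d$ and $d'$ has the set of colours $\{i:d_i\ne d'_i\}$. The morphisms of [RR22] preserve node colours and add no edge colours. We relax the second requirement according to the sensors.

**Definition 3.1 (Sensor Morphism).** A map $\phi=(\phi_1,\dots,\phi_m)\colon\mathcal D\to E_1\times\dots\times E_m$ is a *morphism* from $\mathcal A$ to $\mathcal B$ if it satisfies the following conditions.

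- **SM-1 (Node colours).** For every $d\in\mathcal D$, we have $\phi(d)\in\mathcal E$ and $g(\phi(d))=f(d)$.
- **SM-2 (Edge colours).** If $\phi_j(d)\ne\phi_j(d')$, then $d_i\ne d'_i$ for some $i\in I_j$.

A map satisfying SM-2 is called *local*. We write $\operatorname{Err}\phi$ for the set of nodes at which SM-1 fails.

Thus $\phi$ is local when each $\phi_j(d)$ depends only on $(d_i)_{i\in I_j}$.

**Example 3.2.** Let $R=\{a,b\}^*$. Let $P_1$ and $P_2$ be the projections onto $\{a\}$ and $\{b\}$, and let $P_3$ send both events to one symbol. These are the three counters from the introduction. Any two of them together determine the third, but no single one determines another. If both architectures use these sensors, then $I_j=\{j\}$, and Definition 3.1 gives exactly the morphisms of [RR22].

**Theorem 3.3.** *Let $f_1,\dots,f_n$ solve $(L,K)$ under $\mathcal A$, and let $\phi$ be local. There are observers $g_1,\dots,g_m$ for $\mathcal B$ such that*
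$$\langle g_jQ_j\rangle s=\phi(\langle f_iP_i\rangle s)\qquad\text{for all }s\in L.$$
*They err on $s$ exactly when $\langle f_iP_i\rangle s\in\operatorname{Err}\phi$. In particular, they solve $(L,K)$ if $\phi$ is a morphism.*

**Proof.** Let $s,t\in L$ satisfy $Q_j(s)=Q_j(t)$. Then $f_iP_i(s)=f_iP_i(t)$ for all $i\in I_j$, so SM-2 gives $\phi_j(\langle f_iP_i\rangle s)=\phi_j(\langle f_iP_i\rangle t)$. The displayed equation therefore defines $g_j$ on $Q_j(L)$, and we extend $g_j$ arbitrarily. The statement about errors holds because $f(\langle f_iP_i\rangle s)$ is the correct verdict on $s$. ∎

When there is no morphism, we measure how far the local maps fall short.

**Definition 3.4 (Morphism Defect).** For finite $\mathcal A$ and $\mathcal B$, let
$$\rho(\mathcal A,\mathcal B)=\max_{\pi}\ \min_{\phi\text{ local}}\ \pi(\operatorname{Err}\phi),$$
where $\pi$ ranges over the probability distributions on $\mathcal D$.

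This is the value of a finite matrix game, so it can be computed by linear programming. It is $0$ if a morphism exists. Otherwise the uniform distribution shows that it is at least $1/|\mathcal D|$.

## 4. An Approach to Compare Architectures on a Prescribed Plant

The observers of Theorem 3.3 discard everything that agent $j$ knows about $P_i(s)$ for $i\notin I_j$, unless it is recorded in the decisions indexed by $I_j$. Our main result says that, in the worst case, nothing is lost by doing so.

**Theorem 4.1.** *Let $R$ be a resettable plant, and let $\mathcal A$ and $\mathcal B$ be architectures with $\mathcal B$ finite.*

1. *The following are equivalent:*
   - *(a) $\mathcal B$ is at least as permissive as $\mathcal A$ on $R$;*
   - *(b) every problem $(L,K)$ on $R$ with $L$ finite that is solvable under $\mathcal A$ is solvable under $\mathcal B$;*
   - *(c) there is a morphism from $\mathcal A$ to $\mathcal B$.*
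2. *If $\mathcal A$ is also finite, then $\delta(\mathcal A,\mathcal B)=\rho(\mathcal A,\mathcal B)$. In particular, the deficiency is either $0$ or at least $1/|\mathcal D|$.*

In Example 3.2 we cannot represent each node of a decision graph by one string while preserving edge colours. We instead represent each node by a distribution on strings. The next lemma says that this can be done so that all observers for $\mathcal B$ behave almost like a randomly chosen local map.

**Lemma 4.2.** *Let $R$ be resettable, let $\mathcal A$ and $\mathcal B$ be finite, and suppose that $|D_i|=1$ whenever $P_i$ is constant on $R$. For every $\eta>0$ there are observers $f_1,\dots,f_n$ for $\mathcal A$ and finitely supported distributions $\mu_d$ on $R$, one for each $d\in\mathcal D$, with the following properties.*

- *(i) We have $\langle f_iP_i\rangle s=d$ for every $s$ in the support of $\mu_d$.*
- *(ii) For all observers $g_1,\dots,g_m$ for $\mathcal B$ there is a random local map $\Phi$ such that, for every $d\in\mathcal D$, the law of $\langle g_jQ_j\rangle s$ with $s\sim\mu_d$ is within $\eta$ of the law of $\Phi(d)$.*

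The lemma is proved in Appendix A. We now deduce the theorem from it.

**Proof of Theorem 4.1.** We begin with part 2.

($\delta\le\rho$): Let $f_1,\dots,f_n$ solve $(L,K)$, and let $\mu$ be a distribution on $L$. Let $\pi$ be the law of $\langle f_iP_i\rangle s$ for $s\sim\mu$. Some local $\phi$ has $\pi(\operatorname{Err}\phi)\le\rho$. Theorem 3.3 turns it into observers that err with probability at most $\rho$.

($\delta\ge\rho$): We first deal with the set $C$ of agents of $\mathcal A$ whose sensors are constant on $R$. Divide $\mathcal D$ into classes according to $(d_i)_{i\in C}$. Since $C\subseteq I_j$ for every $j$, a local map can be chosen independently on each class. Hence $\min_\phi\pi(\operatorname{Err}\phi)$ is a convex combination of the corresponding minima for $\pi$ conditioned on the classes. Some optimal $\pi$ is therefore concentrated on one class. Restrict $f$ to that class and shrink each $D_i$ with $i\in C$ to one element. This does not decrease $\rho$ and does not increase $\delta$, so we may assume that Lemma 4.2 applies.

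Fix $\eta>0$ and an optimal $\pi$. With $f_i$ and $\mu_d$ from the lemma, put
$$L=\bigcup_{d\in\mathcal D}\operatorname{supp}\mu_d,\qquad K=\bigcup_{f(d)=1}\operatorname{supp}\mu_d,\qquad \mu=\sum_{d\in\mathcal D}\pi(d)\,\mu_d .$$
The language $L$ is finite. By (i), the supports are disjoint and the $f_i$ solve $(L,K)$.

Take any observers for $\mathcal B$, and let $\Phi$ be given by (ii). On the support of $\mu_d$, the observers err exactly when their tuple of decisions lies outside $g^{-1}(f(d))$. Their probability of error under $\mu$ is therefore at least
$$\sum_{d\in\mathcal D}\pi(d)\Pr[d\in\operatorname{Err}\Phi]-\eta=\mathbb E\,\pi(\operatorname{Err}\Phi)-\eta\ \ge\ \rho-\eta. \tag{1}$$
As $\eta$ was arbitrary, part 2 follows.

In part 1, (c) implies (a) by Theorem 3.3, and (a) clearly implies (b).

(b) $\Rightarrow$ (c): Suppose first that $\mathcal A$ is finite. If there is no morphism, then $\rho>0$. Taking $\eta<\rho$ in (1) gives a finite problem that contradicts (b).

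For general $\mathcal A$, let $\mathcal D_0\subseteq\mathcal D$ be finite and nonempty. Restricting $f$ to $\mathcal D_0$ and discarding unused decisions gives a finite architecture for which (b) still holds. So the maps $\mathcal D\to\mathcal E$ that satisfy SM-1 and SM-2 on $\mathcal D_0$ form a nonempty closed subset of the compact space $\mathcal E^{\mathcal D}$. These subsets have the finite intersection property, and a map belonging to all of them is a morphism. ∎

To recover the theorem of [RR22] for a finite target rule, take $R=\Sigma^*$ and let agent $i$ of both architectures observe a single event of its own. Then $I_j=\{j\}$. Theorem 4.1 shows that the same test is exact on *every* resettable plant, for *every* common family of sensors none of which determines another.

If $f$ is defined on all tuples, it is enough in (a) to consider problems with $L=R$. Indeed, observers $f_i$ solving $(L,K)$ also solve $(R,K')$, where $K'=\{s\in R: f(\langle f_iP_i\rangle s)=1\}$. Since $K'\cap L=K$, any solution of $(R,K')$ under $\mathcal B$ solves $(L,K)$.

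Our first application settles the comparison of the conjunctive and disjunctive rules for all common sensors on a resettable plant.

**Example 4.3.** Let $R$ be resettable, let both architectures use $P_1,\dots,P_n$ with binary decisions, and let $f=\wedge$ and $g=\vee$. Call two sensors equivalent if each determines the other. Order the equivalence classes so that a class lies above those it determines, and let $k$ be the number of maximal classes. Then
$$\delta(\mathcal A,\mathcal B)=\delta(\mathcal B,\mathcal A)=\frac{k-1}{2k-1}.$$

Write $p$ for this number, and choose agents $i_1,\dots,i_k$ representing the maximal classes.

For the lower bound, give the tuple $\mathbf 1=(1,\dots,1)$ probability $p$. For each $l$, give probability $1/(2k-1)$ to the tuple whose only zero is in position $i_l$. If a local map is correct at $\mathbf 1$, then $\phi_j(\mathbf 1)=1$ for some $j$. The set $I_j$ contains at most one representative, so $\phi_j$ is also $1$ on at least $k-1$ of the other $k$ tuples. Thus every local map errs with probability at least $p$.

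For the upper bound, choose a local map at random. With probability $p$, all agents issue $0$. For each $l$, with probability $1/(2k-1)$, agent $i_l$ issues $\bigwedge_{i\in I_{i_l}}d_i$ and the others issue $0$. At $\mathbf 1$, only the first map errs. At any other tuple, the first map and at least one of the remaining $k$ are correct. The error probability at each tuple is thus at most $p$, which gives $\rho\le p$.

Exchanging $0$ and $1$ gives the other direction. The two rules are therefore equivalent if some sensor determines all the others. Otherwise they are incomparable, with deficiency at least $1/3$ each way.

The next example compares different sensors.

**Example 4.4.** Let $R$ be resettable, and let $\mathcal A$ have one agent whose binary decision is the verdict. Let $\mathcal B$ be finite, with a rule taking both values, and suppose that no $Q_j$ determines the sensor of $\mathcal A$. Every local map is then constant, so $\delta(\mathcal A,\mathcal B)=1/2$.

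In Example 3.2, for instance, the agent that counts all events cannot be replaced by any finite architecture whose agents each count only $a$ or only $b$. In the worst case such an architecture does no better than guessing.

For finite architectures, the criterion can be checked without constructing any separating problem.

**Corollary 4.5.** *Suppose a resettable plant is given by a finite automaton, the sensors by their values on events, and two finite rules by tables. Deciding whether $\mathcal B$ is at least as permissive as $\mathcal A$ on the plant is NP-complete.*

**Proof.** The sensor $Q_j$ determines $P_i$ exactly when the relation $\{(Q_j(s),P_i(s)):s\in R\}$ is a function. Relabelling the transitions of the automaton gives a finite transducer for this relation. Whether a finite transducer is single-valued can be decided in polynomial time [GI83]. Once the sets $I_j$ are known, a morphism can be guessed and checked in polynomial time.

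For hardness, let $R=\{a,b\}^*$ and let both architectures use the projections onto $\{a\}$ and $\{b\}$. Given a nonempty simple graph, put $f(v,v)=1$ for its vertices and $f(u,v)=0$ for its edges. Let $g$ be the equality test on $\{1,2,3\}^2$. The morphisms correspond exactly to the proper 3-colourings of the graph. ∎

We turn to control. Fix a set $\Sigma_c\subseteq\Sigma$ of controllable events. A *control architecture* is a family $(\mathcal A_\sigma)_{\sigma\in\Sigma_c}$, where the agents of $\mathcal A_\sigma$ are the supervisors controlling $\sigma$. A *control problem* is a pair of prefix-closed languages $K\subseteq L\subseteq\Sigma^*$ with $K(\Sigma-\Sigma_c)\cap L\subseteq K$. Following the decomposition in [RR23], it is *solvable* if, for every $\sigma\in\Sigma_c$, the observation problem
$$L_\sigma=\{s\in K:s\sigma\in L\},\qquad K_\sigma=\{s\in K:s\sigma\in K\}$$
is solvable under $\mathcal A_\sigma$. Here the sensors are prescribed and $L$ varies, so we take $R=\Sigma^*$.

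**Corollary 4.6.** *Suppose that, for every $\sigma\in\Sigma_c$, the architecture $\mathcal B_\sigma$ is finite, the rule of $\mathcal A_\sigma$ takes the value $1$, and each sensor of $\mathcal A_\sigma$ sends some event other than $\sigma$ to a nonempty word. Then every control problem solvable under $(\mathcal A_\sigma)$ is solvable under $(\mathcal B_\sigma)$ if and only if there is a morphism from $\mathcal A_\sigma$ to $\mathcal B_\sigma$ for every $\sigma\in\Sigma_c$.*

**Proof.** ($\Leftarrow$): Apply Theorem 3.3 to each $\sigma$.

($\Rightarrow$): Suppose there is no morphism for $\sigma$. Theorem 4.1 gives a finite problem $(L_0,K_0)$ that has a solution $f_i$ under $\mathcal A_\sigma$ and none under $\mathcal B_\sigma$. Choose a word $y$ not containing $\sigma$ such that $|P_i(y)|>|P_i(s)|$ for all sensors $P_i$ of $\mathcal A_\sigma$ and all $s\in L_0$. Let $T$ be the prefix closure of $L_0y$, and put
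$$K=T\cup K_0y\sigma,\qquad L=T\cup L_0y\sigma .$$
Every string of $L-K$ ends in $\sigma$, so this is a control problem. For a controllable event $\tau\ne\sigma$ we have $L_\tau=K_\tau$, and constant observers suffice.

Let $S=\{t:t\sigma\in T\}$. Each $t\in S$ is a prefix of a string of $L_0$, so $|P_i(t)|<|P_i(y)|$ for all $i$. Hence $L_\sigma=S\cup L_0y$ and $K_\sigma=S\cup K_0y$, and both unions are disjoint. Fix a tuple on which the rule of $\mathcal A_\sigma$ is $1$. Let agent $i$ issue its component of that tuple on observations shorter than $P_i(y)$, and issue $f_i(q)$ on the observation $qP_i(y)$. This solves $(L_\sigma,K_\sigma)$ under $\mathcal A_\sigma$.

If observers $g_j$ solved $(L_\sigma,K_\sigma)$ under $\mathcal B_\sigma$, then the observers $q\mapsto g_j(qQ_j(y))$ would solve $(L_0,K_0)$, which is impossible. ∎

## 5. Limits of the Approach

The theorem of [RR22] allows countably infinite target rules. With prescribed sensors this is not always possible. For finite $\mathcal A$ with nonconstant sensors, we can say exactly when it is.

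**Proposition 5.1.** *Fix a resettable plant $R$ and sensors $P_i$ and $Q_j$, with no $P_i$ constant on $R$. The following are equivalent.*

- *(a) For every finite $\mathcal A$ and every $\mathcal B$ with countable decision sets that use these sensors, if $\mathcal B$ is at least as permissive as $\mathcal A$ on $R$, then there is a morphism from $\mathcal A$ to $\mathcal B$.*
- *(b) For every $i$ there are $u_i,v_i\in R$ such that $P_i(u_i)\ne P_i(v_i)$ and $Q_j(u_i)=Q_j(v_i)$ for all $j\in J_i$.*

**Proof.** (b) $\Rightarrow$ (a): Write the elements of each $D_i$ as distinct binary words of one length. Apply Lemma A.1 with a copy of the pair $(u_i,v_i)$ for each bit of $d_i$. We obtain strings $w(d)\in R$ such that $P_i(w(d))$ determines $d_i$, while $Q_j(w(d))$ depends only on $(d_i)_{i\in I_j}$. The problem $(w(\mathcal D),w(f^{-1}(1)))$ is solvable under $\mathcal A$. If $g_1,\dots,g_m$ solve it under $\mathcal B$, then $d\mapsto\langle g_jQ_j\rangle w(d)$ is a morphism.

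(a) $\Rightarrow$ (b): Suppose (b) fails at $i$. Then $(Q_j(s))_{j\in J_i}$ determines $P_i(s)$ on $R$, and $J_i\ne\emptyset$ because $P_i$ is not constant. In $\mathcal A$, let $D_i=\{0,1\}$ and $f(d)=d_i$, and give every other agent one decision.

In $\mathcal B$, give the agents outside $J_i$ one decision. The decisions of $j\in J_i$ are the pairs $(N_j,F_j)$ with $N_j\in\mathbb N$ and $F_j\colon\{0,\dots,N_j\}^{J_i}\to\{0,1\}$. There are countably many such pairs. The rule $g$ selects the first agent with the largest $N_j$ and evaluates its table at $(N_j)_{j\in J_i}$. All local maps are constant, so there is no morphism.

Now number the observations in each $Q_j(R)$ injectively. If $(L,K)$ is solvable under $\mathcal A$, then the correct verdict on $s\in L$ is a function $F\colon\mathbb N^{J_i}\to\{0,1\}$ of the numbers of the observations $Q_j(s)$. Let each $j\in J_i$ issue the number $N_j$ of its observation together with the restriction of $F$ to $\{0,\dots,N_j\}^{J_i}$. This solves $(L,K)$ under $\mathcal B$, so (a) fails. ∎

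Condition (b) fails in Example 3.2. Theorem 4.1 therefore needs the finiteness of $\mathcal B$, even when the two architectures share their sensors.

Corollary 4.5 covers strongly connected automata with one marked state. A second marked state is enough to lose decidability. We use the fact that it is undecidable whether two given injective homomorphisms $\alpha_1,\alpha_2\colon\Gamma^*\to\Lambda^*$ agree on some nonempty word [Ruo85]; see also [KS10].

**Proposition 5.2.** *There are fixed finite rules $f$ and $g$ for which the following problem is undecidable: given a strongly connected deterministic automaton with two marked states, and natural projections as sensors, is $\mathcal B$ at least as permissive as $\mathcal A$ on the marked language?*

**Proof.** Let $\mathcal A$ have one agent whose binary decision is the verdict. Let $\mathcal B$ have two agents. The first issues a function $\psi\colon\{1,2,3\}\to\{0,1\}$, the second issues $c\in\{1,2,3\}$, and $g(\psi,c)=\psi(c)$.

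Given $\alpha_1$ and $\alpha_2$, take $\Gamma$ and $\Lambda$ disjoint, and add four new events $a_1,a_2,b_1,b_2$. Put
$$R_t=a_t\{\gamma\,\alpha_t(\gamma):\gamma\in\Gamma\}^+\quad(t=1,2),\qquad R=(R_1b_1\cup R_2b_2)^*(R_1\cup R_2).$$
An automaton for $R$ enters branch $t$ on $a_t$. It reaches the marked state of that branch after each block $\gamma\,\alpha_t(\gamma)$, and returns from there to the initial state on $b_t$. It is deterministic and strongly connected.

Let $P_1$ project onto $\{a_1,a_2\}$, let $Q_1$ project onto $\Gamma\cup\{b_1,b_2\}$, and let $Q_2$ project onto $\Lambda\cup\{b_1,b_2\}$. For $s\in R$, let $\theta$ be the sequence of indices of the events $b_1,b_2$ in $s$. Let the last factor of $s$ lie in $R_t$ and have projection $x\in\Gamma^+$ onto $\Gamma$. Then $P_1(s)$ encodes exactly $(\theta,t)$. The observation $Q_1(s)$ reveals $\theta$ and $x$, and $Q_2(s)$ reveals $\alpha_t(x)$.

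Suppose $\alpha_1(x)=\alpha_2(x)$ for some $x\in\Gamma^+$. The corresponding strings $s_1\in R_1$ and $s_2\in R_2$ are distinguished by $P_1$ but by neither $Q_j$. So $(\{s_1,s_2\},\{s_1\})$ is solvable under $\mathcal A$ and not under $\mathcal B$.

Suppose there is no such $x$. The graph on $\Lambda^*$ with edges $\{\alpha_1(x),\alpha_2(x)\}$, for $x\in\Gamma^+$, has no loops. By injectivity its degrees are at most two, so it has a proper 3-colouring $\chi$. In a problem solvable under $\mathcal A$, the correct verdict is a function $F(\theta,t)$. Let the second agent issue $\chi(\alpha_t(x))$. Let the first issue a function $\psi$ satisfying
$$\psi(\chi(\alpha_1(x)))=F(\theta,1),\qquad \psi(\chi(\alpha_2(x)))=F(\theta,2).$$
These observers solve the problem under $\mathcal B$.

Thus $\mathcal B$ is at least as permissive as $\mathcal A$ on $R$ exactly when $\alpha_1$ and $\alpha_2$ agree on no nonempty word. ∎

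## 6. Conclusion

On a resettable plant with homomorphic sensors, two finite architectures can be compared from their decision graphs and a table recording which sensor determines which. These data decide whether one architecture can replace the other, and they give the exact worst-case error when it cannot. The criterion does not extend to all infinite target rules, and no algorithm performs the comparison on all regular plants.

The separating problems in our proof are large: the construction gives a tower of exponentials whose height grows with $n$. This has no effect on the cost of applying the criterion. We leave open whether much smaller separating problems always exist.

## A. Appendix

This appendix proves Lemma 4.2. We say that a function *ignores* a coordinate if changing that coordinate alone never changes its value.

The first step is to store independent bits in a string of the plant.

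**Lemma A.1.** *Let $R$ be resettable, and let $(u_{t,0},u_{t,1})$, for $t=1,\dots,T$, be pairs of strings of $R$. There is a map $w\colon\{0,1\}^T\to R$ such that, for each sensor $S\in\{P_1,\dots,P_n,Q_1,\dots,Q_m\}$,*
$$S(w(b))=S(w(b'))\iff b_t=b'_t\text{ for all }t\text{ with }S(u_{t,0})\ne S(u_{t,1}).$$

**Proof.** Choose $z$ with $RzR\subseteq R$, a string $s_0\in R$, and an integer $M\ge2$ exceeding all the lengths $|S(u_{t,0}z)|$ and $|S(u_{t,1}z)|$. Put
$$w(b)=(u_{1,b_1}z)^{M}(u_{2,b_2}z)^{M^2}\cdots(u_{T,b_T}z)^{M^T}s_0 .$$
Repeated use of $RzR\subseteq R$ gives $w(b)\in R$. The implication from right to left holds because $S$ is a homomorphism.

Conversely, suppose $S(w(b))=S(w(b'))$. The lengths $|S(u_{t,b_t}z)|$ are base-$M$ digits of $|S(w(b))|-|S(s_0)|$, so they are the same for $b$ and $b'$. The two words therefore split into their factors at the same positions. Hence $S(u_{t,b_t}z)=S(u_{t,b'_t}z)$ for every $t$. Cancelling $S(z)$ finishes the proof. ∎

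The second step is to hide a decision from agents that each miss one coordinate. This is the standard estimate for a random function on the cylinder intersections of [BNS92]. We include its proof.

**Lemma A.2.** *Let $D$ and $J$ be nonempty finite sets, let $r\ge1$, and let $0<\eta\le1$. For every sufficiently large finite set $X$ there is a surjection $h\colon X^J\to D$ with the following property.*

*Let $c=(c_j)_{j\in J}$ be functions on $X^J$ such that $c_j$ takes at most $r$ values and ignores coordinate $j$. Then, for every $e\in D$, the law of $c(x)$ for $x$ uniform on $h^{-1}(e)$ is within $\eta$ of its law for $x$ uniform on $X^J$.*

**Proof.** Put $N=|X|$, $k=|J|$, $q=|D|$ and $\beta=\eta/(2qr^k)$. Let $\nu$ be the uniform distribution on $X^J$. A *cylinder intersection* is a set $\bigcap_{j\in J}C_j$, where membership in $C_j$ ignores coordinate $j$. There are at most $2^{kN^{k-1}}$ of them.

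Choose the values of $h$ independently and uniformly. For a fixed set $C$ and a fixed $e\in D$, Hoeffding's inequality shows that
$$\bigl|\nu(C\cap h^{-1}(e))-\nu(C)/q\bigr|\le\beta \tag{2}$$
fails with probability at most $2\exp(-2\beta^2N^k)$. For large $N$ we have
$$2q\cdot2^{kN^{k-1}}\exp(-2\beta^2N^k)<1.$$
We can then fix $h$ satisfying (2) for all $e$ and all cylinder intersections $C$.

Write $H=h^{-1}(e)$. Taking $C=X^J$ gives $|\nu(H)-1/q|\le\beta$, so $\nu(H)\ge1/(2q)$ and $h$ is onto. Together with (2), this gives $|\nu(C\cap H)-\nu(C)\nu(H)|\le2\beta$, and hence
$$|\nu(C\mid H)-\nu(C)|\le4q\beta .$$
The fibres of $c$ are cylinder intersections, and there are at most $r^k$ of them. The distance between the two laws is therefore at most $\frac12r^k\cdot4q\beta=\eta$. ∎

**Proof of Lemma 4.2.** We may assume $\eta\le1$. Agents of $\mathcal A$ with constant sensors have only one decision, so we leave them out. If no agent remains, then $\mathcal D$ has one element and any point mass on $R$ will do.

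If necessary, add to $\mathcal B$ an agent that observes nothing and has one decision. This does not affect the statement, and it ensures that every $J_i$ is nonempty.

*Hiding the decisions.* For $t=1,\dots,n$, in this order, we choose a set $X_t=\{0,1\}^{\ell_t}$ and a surjection
$$h_t\colon Z_t\to D_t,\qquad\text{where } Z_t=X_t^{J_t}.$$
When $t$ is reached, the finite set
$$Y_t=Z_1\times\dots\times Z_{t-1}\times D_{t+1}\times\dots\times D_n$$
is already known. We obtain $X_t$ and $h_t$ from Lemma A.2, applied to $D_t$ and $J_t$ with the bound $r_t=\max_j|E_j|^{|Y_t|}$ and the tolerance $\eta/n$.

Write $x=(x_1,\dots,x_n)$ for an element of $Z_1\times\dots\times Z_n$, with $x_i=(x_{ij})_{j\in J_i}$.

*Constructing the strings.* For each $i$ and each $j\in J_i$, Definition 2.5 provides two strings of $R$ with the same image under $Q_j$ and different images under $P_i$. Use one copy of this pair for each of the $\ell_i$ bits of $x_{ij}$. Lemma A.1 gives strings $w(x)\in R$ such that

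- $P_i(w(x))$ determines $x_i$, and
- $Q_j(w(x))$ ignores $x_{ij}$ whenever $j\in J_i$.

By the first property we can choose observers with $f_iP_i(w(x))=h_i(x_i)$ for all $x$. Let $\mu_d$ be the law of $w(x)$ when the $x_i$ are independent and $x_i$ is uniform on $h_i^{-1}(d_i)$. Then (i) holds.

*Intermediate strategies.* To prove (ii), we replace the arguments $x_n,\dots,x_1$ by the decisions $d_n,\dots,d_1$, one at a time. For $0\le t\le n$, a *$t$-strategy* is a map
$$\psi\colon Z_1\times\dots\times Z_t\times D_{t+1}\times\dots\times D_n\to E_1\times\dots\times E_m$$
such that, whenever $j\in J_i$, the component $\psi_j$ ignores $x_{ij}$ if $i\le t$ and ignores $d_i$ if $i>t$.

The *output law* of $\psi$ at $d$ is the law of $\psi(x_1,\dots,x_t,d_{t+1},\dots,d_n)$, where the $x_i$ are independent and uniform on $h_i^{-1}(d_i)$. For a random strategy, we also average over the strategy, which is drawn independently of the $x_i$.

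**Claim.** *Let $1\le t\le n$. For every $t$-strategy $\psi$ there is a random $(t-1)$-strategy $\Psi$ whose output law at each $d$ is within $\eta/n$ of that of $\psi$.*

Write the argument of $\psi$ as $(y,x_t)$ with $y\in Y_t$. For $j\in J_t$, let
$$c_j(x_t)=\psi_j(\,\cdot\,,x_t)\in E_j^{Y_t}$$
be the table of the decisions of agent $j$ for all values of $y$. The function $c_j$ takes at most $r_t$ values and ignores $x_{tj}$. Put $c=(c_j)_{j\in J_t}$.

Let $p$ be the law of $c(x_t)$ for $x_t$ uniform on $Z_t$. For $e\in D_t$, let $p_e$ be its law for $x_t$ uniform on $h_t^{-1}(e)$. By the choice of $h_t$, each $p_e$ is within $\eta/n$ of $p$.

For a value $\gamma$ of $c$, let $\kappa_{e,\gamma}$ be the uniform distribution on $c^{-1}(\gamma)\cap h_t^{-1}(e)$ if that set is nonempty, and on $c^{-1}(\gamma)$ otherwise. Draw $\gamma\sim p$. Then draw $\xi_e\sim\kappa_{e,\gamma}$ for every $e\in D_t$, and define
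$$\Psi(y,e)=\psi(y,\xi_e).$$

Every outcome of $\Psi$ is a $(t-1)$-strategy. Indeed, $c(\xi_e)=\gamma$ for all $e$. So for $j\in J_t$ we have $\Psi_j(y,e)=\gamma_j(y)$, which ignores $e$. The conditions on the coordinates of $y$ are inherited from $\psi$, because $\xi_e$ does not depend on $y$.

The law of $\xi_e$ is $\sum_\gamma p(\gamma)\kappa_{e,\gamma}$, whereas the uniform distribution on $h_t^{-1}(e)$ is $\sum_\gamma p_e(\gamma)\kappa_{e,\gamma}$. These two distributions are within $\eta/n$ of each other, since $p$ and $p_e$ are. Take $e=d_t$. The output laws of $\Psi$ and $\psi$ at $d$ are obtained from these two distributions by adjoining the same independent variable $y$ and applying $\psi$. This cannot increase their distance, and the claim follows.

*Completing the proof.* Given observers $g_1,\dots,g_m$, the map $x\mapsto\langle g_jQ_j\rangle w(x)$ is an $n$-strategy, by the second property of $w$. Its output law at $d$ is the law of $\langle g_jQ_j\rangle s$ for $s\sim\mu_d$.

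Apply the claim for $t=n,\dots,1$, each time to every outcome of the current random strategy. Total variation distance is convex, so each step changes each output law by at most $\eta/n$. We arrive at a random $0$-strategy $\Phi$ whose output laws are within $\eta$ of the original ones.

Each $\Phi_j$ is defined on the full product $D_1\times\dots\times D_n$ and ignores every $d_i$ with $i\notin I_j$. It therefore depends only on $(d_i)_{i\in I_j}$. The restriction of $\Phi$ to $\mathcal D$ is thus a random local map, which proves (ii). ∎

We close by showing the strings of the construction in a small case.

**Example A.3.** In Example 3.2, let $\mathcal A$ use only the counter of all events, and let $\mathcal B$ use the counters of $a$ and of $b$. The pair $(\varepsilon,b)$ carries the bits hidden from the counter of $a$, and the pair $(\varepsilon,a)$ carries those hidden from the counter of $b$. Take $z=s_0=\varepsilon$ and $M=2$ in Lemma A.1. Bit $t$, when it equals $1$, contributes $2^t$ copies of its event. The binary expansion of the total count displays all the bits, while each separate count displays only the bits carried by its own event. The agent of $\mathcal A$ can evaluate $h_1$. By Lemma A.2, the joint law of the two decisions in $\mathcal B$ is almost the same whatever value $h_1$ takes.
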